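# Optimal Swap Counts for Commuting Gates on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any set of commuting two-qubit gates can be routed on a line of $n$ qubits by swapping every pair of qubits once. In this work, we determine how many of these $\binom n2$ swaps an optimal compiler can save. For the complete algorithm graph, we prove that the answer is exactly $n-1$. Thus, the usual linear swap network minimizes the number of swaps as well as the number of swap layers. For an arbitrary algorithm graph, we prove that only $\mathcal O(ng)$ swaps can be saved if any two disjoint sets of $g$ qubits are joined by a gate. This bound is tight up to the constant factor. As a consequence, random and worst-case circuits of average degree $d$ require $(1-\Theta(\log d/d))\binom n2$ swaps, although they contain only $dn/2$ gates.

## 1 Introduction

Many quantum processors apply two-qubit gates only to neighboring qubits, so a compiler has to insert swap gates. In the cost layer of the Quantum Approximate Optimization Algorithm [2], all gates commute. It then suffices that the two qubits of each gate become neighbors at some point.

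**Token meeting.** Stargalla and Wagner [1] formalize this task as the *Token Meeting Problem*. An instance consists of a hardware graph $H$ and an algorithm graph $A=(Q,C)$, both on $n$ nodes. The tokens $Q$ are placed on $H$ in any way and then swapped along edges, until every connection in $C$ has been adjacent. The minimum number of swaps is denoted by $\mathrm{MS}(H,A)$.

**Routing on a line.** On the path $P_n$, the standard method alternately swaps along the odd and the even edges [3, 4]. After $n-2$ steps and $\binom{n-1}2$ swaps, all pairs have met. The number of steps is known to be optimal. However, a single swap creates two new adjacencies, so the counting bound of [1] gives only
$$\mathrm{MS}(P_n,A)\ge \frac{|C|-(n-1)}2 .$$
This leaves a factor of two open for $A=K_n$, and much more for sparse graphs. We therefore ask how many swaps the best solution saves compared to swapping every pair, and which property of $A$ allows a saving.

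### 1.1 Our Contribution

First, we prove that
$$\mathrm{MS}(P_n,K_n)=\binom{n-1}{2}.$$

Second, we show that larger savings require large holes. A *hole* of $A$ is a pair $(X,Y)$ of disjoint sets of tokens with no connection between them. Its *size* is $\min(|X|,|Y|)$. Let $\eta(A)$ be the least $g\ge1$ such that $A$ has no hole of size $g$. In particular, $\eta(K_n)=1$. We prove that
$$\mathrm{MS}(P_n,A)\ge\binom n2-\mathcal O(n\,\eta(A))$$
for every $A$, and that the error term has the right order for every value of $\eta$.

Finally, we conclude that a random graph of average degree $d$, where $2\le d\le n/200$, satisfies
$$\mathrm{MS}(P_n,A)=\binom n2-\Theta\Big(\frac{n^2\log d}{d}\Big)$$
with high probability. Thus, $\mathcal O(n)$ gates can require 99% of the swaps needed for all $\binom n2$ gates.

### 1.2 Related Work

The minimum number of parallel steps for $A=K_n$ is the *acquaintance time* of Benjamini, Shinkar and Tsur [6]. It equals $n-2$ for the path [7, 4]. O'Gorman et al. [8] extend swap networks to gates on more than two qubits, and Matsuo et al. [5] shorten them for sparse circuits by optimizing the initial placement. Separator arguments in the style of Leighton [15] give quadratic lower bounds for expanders, but not the leading constant.

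Drawing the position of each token over time turns a solution into a family of curves. Pach, Rubin and Tardos [9] show that many touching pairs of such curves force many crossings. Their theorem implies $\mathrm{MS}(P_n,K_n)\ge\binom n2-\mathcal O(n^2\sqrt{\log\log n/\log n})$, although we have not seen this consequence stated. Ackerman and Keszegh [10, Theorem 14] show that there are at most $n-1$ touching pairs if any two curves have exactly one common point. This is our first result for the special case in which no pair is swapped twice. Neither result bounds the number of pairs that never meet, which is the main difficulty for sparse $A$.

We borrow several ideas. Discarding one extreme touching per curve appears in [11], and [9] uses the crossings forced by two curves that touch the same two curves. Lemma 4.3 combines the theorem of [9] with Clarkson–Shor sampling [13]. It resembles results of Fox, Pach and Tóth [12] on curves with boundedly many pairwise intersections. We also use the Diaconis–Graham comparison of displacements and inversions [14].

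## 2 Swap Sequences on a Path

Parallel swaps can be performed one after another without losing an adjacency. Hence, we only consider sequential solutions.

**Definition 2.1.** A *sequence* with $S$ swaps is a list $\pi_0,\dots,\pi_S$ of left-to-right orders of the tokens. Swap $t$ turns $\pi_{t-1}$ into $\pi_t$ by exchanging two adjacent tokens. Two tokens *meet at time $t$* if they are adjacent in $\pi_t$. The sequence is a *solution* for $A$ if every connection meets.

A *hole of a sequence* is a pair $(X,Y)$ of disjoint sets such that no token of $X$ meets a token of $Y$. Every hole of a solution for $A$ is a hole of $A$.

To *restrict* a sequence to a set of tokens, we delete the other tokens and their swaps. Remaining tokens that were adjacent stay adjacent. In particular, idle qubits on a longer path cannot reduce the number of swaps.

**Definition 2.2.** If two tokens are never swapped with each other, we write them as an *unswapped pair* $(x,y)$, with $x$ to the left of $y$. We call them *partners*, and $x$ a *left partner* of $y$. A swap is *repeated* if the same two tokens were swapped before. If $t_1<t_2$ are consecutive swaps of two tokens, then these tokens form a *lens* containing the times $t_1,\dots,t_2-1$.

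Two tokens have a lens containing $t$ exactly if their order at time $t$ differs from their order at some earlier time and at some later time. Let $u$ be the number of unswapped pairs. Let $\lambda$ be the number of lenses, which equals the number of repeated swaps. Then
$$S=\binom n2-(u-\lambda).\tag{1}$$

**Example 2.3.** The sequence $1234,\ 2134,\ 2143,\ 1243$ is a solution for $K_4$. It has the four unswapped pairs $(1,3),(1,4),(2,3),(2,4)$ and one lens, formed by the tokens $1$ and $2$.

## 3 The Complete Algorithm Graph

In this section, we assign a distinct lens to all but $n-1$ unswapped pairs.

**Lemma 3.1.** *Every solution for $K_n$ satisfies $u\le\lambda+n-1$.*

*Proof.* Assume $u>0$. No token has partners on both sides, since these could never meet. Hence, the tokens with partners split into *left* and *right* tokens.

For each unswapped pair $e=(x,y)$, fix a time $t(e)=t(x,y)$ at which it meets, and order the pairs by these times. Pairs that share a token have different times. We repeatedly use the following fact:

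> At time $t(x,y)$, all other partners of $y$ are left of $x$, and all other partners of $x$ are right of $y$.

Let $z$ be the right token that ends furthest to the right. Call a pair *exempt* if it is the earliest pair of a left token, or the latest pair of a right token other than $z$. At most $n-1$ pairs are exempt. For a non-exempt pair $e=(x,y)$ with $t=t(e)$, we define four sets:

- $L(e)$ consists of the lenses containing $t$ that are formed by $x$ and a token $x'$ such that $(x',y)$ is an unswapped pair later than $e$.
- $R(e)$ consists of the lenses containing $t$ that are formed by $y$ and a token $y'$ such that $(x,y')$ is an unswapped pair earlier than $e$.
- $I(e)$ consists of the non-exempt pairs $f$ earlier than $e$ with $L(f)\cap L(e)\neq\emptyset$.
- $J(e)$ consists of the non-exempt pairs $f$ later than $e$ with $R(f)\cap R(e)\neq\emptyset$.

Throughout a lens of $L(e)$, the token $x$ is the right one of the two. Therefore, pairs whose sets $L$ intersect have the same left token. Likewise, pairs whose sets $R$ intersect have the same right token. We claim that
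$$|I(e)|+|J(e)|<|L(e)|+|R(e)|.\tag{2}$$

*Pairs in $I(e)$.* Let $f=(x,y')\in I(e)$, and let the common lens be formed by $x$ and $x'$. Then $x'$ is a partner of $y$ and $y'$, and $t(x',y')>t(f)$. At time $t(x',y')$, the token $x$ is left of $x'$. This time thus lies after the lens, and hence after $t$. Now $y'$ is left of $y$ at time $t(f)$, right of $y$ at time $t$, and left of $y$ at time $t(x',y')$. So $y$ and $y'$ form a lens in $R(e)$.

*Pairs in $J(e)$.* Let $f=(x',y)\in J(e)$, and let the common lens be formed by $y$ and $y'$. Then $y'$ is a partner of $x$ and $x'$, and $t(x',y')<t(f)$. At time $t(x',y')$, the token $y'$ is left of $y$, so this time lies before the lens. Now $x$ is left of $x'$ at time $t(x',y')<t$, right of $x'$ at time $t$, and left of $x'$ at time $t(f)$. So $x$ and $x'$ form a lens in $L(e)$.

*One more lens.* We have found $|I(e)|+|J(e)|$ distinct lenses. Let $(x,y_0)$ be the earliest pair of $x$, and let $(x_0,y)$ be the latest pair of $y$. Since $(x,y_0)$ is exempt, we have $y_0\ne y$, and no lens found so far is formed by $y$ and $y_0$.

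If $y=z$, then $y_0$ is left of $y$ at time $t(x,y_0)$ and at the end, but not at time $t$. This gives a further lens in $R(e)$.

If $y\ne z$, then $(x_0,y)$ is exempt as well. Hence $x_0\neq x$, and no lens found so far is formed by $x$ and $x_0$. The tokens $x_0$ and $y_0$ meet at some time $t^*$. Since $x$ is always left of $y_0$, it is left of $x_0$ at time $t^*$. Similarly, $y$ is right of $y_0$ at time $t^*$. In particular, $t^*\neq t$.

- If $t^*<t$, the times $t^*<t<t(x_0,y)$ give a lens of $x$ and $x_0$ in $L(e)$.
- If $t^*>t$, the times $t(x,y_0)<t<t^*$ give a lens of $y$ and $y_0$ in $R(e)$.

This proves (2).

*The assignment.* Process the non-exempt pairs with $|I(e)|<|L(e)|$ by increasing time, and give each an unused lens of $L(e)$. This is possible because only pairs in $I(e)$ can have used such a lens. By (2), all other non-exempt pairs satisfy $|J(e)|<|R(e)|$. Process them by decreasing time, and give each an unused lens of $R(e)$. The first round uses lenses of left tokens and the second uses lenses of right tokens, so no lens is used twice. ∎

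We obtain our first main result.

**Theorem 3.2.** *For every $n\ge2$, we have $\mathrm{MS}(P_n,K_n)=\binom{n-1}2$.*

*Proof.* The lower bound follows from (1) and Lemma 3.1. For the upper bound, keep the last token fixed. For $j=1,\dots,n-2$, move the token at position $n-1$ to position $j$. Any two of the first $n-1$ tokens are swapped exactly once, and each of them visits position $n-1$. ∎

Hence, the odd–even network with $n-2$ steps minimizes swaps and steps simultaneously.

## 4 Bounds for Arbitrary Algorithm Graphs

### 4.1 Upper Bounds

We first observe that holes can be turned into savings.

**Lemma 4.1.** *If $(X_1,Y_1),\dots,(X_r,Y_r)$ are holes of $A$ on pairwise disjoint sets of tokens, then $\mathrm{MS}(P_n,A)\le\binom n2-\sum_i|X_i||Y_i|$.*

*Proof.* Start with an order in which each $X_i\cup Y_i$ is an interval with $X_i$ on the left. To define the final order, reverse the initial order and then exchange the intervals $Y_i$ and $X_i$ for each $i$. Bubble sort between these orders swaps every pair once, except for the pairs in the sets $X_i\times Y_i$. Thus, every connection meets. ∎

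**Lemma 4.2.** *If $A$ has average degree $d$ with $2\le d\le n/200$, then*
$$\mathrm{MS}(P_n,A)\le\binom n2-\frac{n^2\ln d}{1536\,d}.$$

*Proof.* Let $h=\lfloor n\ln d/(96d)\rfloor$. Then $1\le h\le n/8$ and $h\ge n\ln d/(192d)$. At least $n/2$ tokens have degree at most $2d$. Let $W$ be any set of at least $n/4$ of them, and choose a random $h$-subset $X\subseteq W$. A token of $W$ is neither in $X$ nor connected to $X$ with probability at least
$$(1-24d/n)^h\ge e^{-48dh/n}\ge d^{-1/2}.$$
Since $n/(4\sqrt d)\ge h$, the set $W$ contains a hole with both sides of size $h$. Removing such holes repeatedly gives at least $n/(8h)$ disjoint ones. By Lemma 4.1, they save at least $nh/8$ swaps. ∎

### 4.2 Lower Bounds

We need two ways of finding holes in a sequence. The first applies if a constant fraction of all pairs is unswapped. Its proof is given in Appendix A.

**Lemma 4.3.** *For every $\delta>0$ there is a $c>0$ with the following property. Consider a sequence with $m$ tokens and $S$ swaps, and a set $F$ of unswapped pairs with $|F|\ge\delta(m^2+S)$. Then the sequence has a hole $(X,Y)$ of size at least $\lfloor c\sqrt{|F|}\rfloor$, where $X$ consists of left members and $Y$ of right members of pairs in $F$.*

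**Lemma 4.4.** *Suppose that a sequence has no hole of size $g$, and that $p$ and $q$ have at least $g$ common left partners. Then fewer than $g$ other tokens are never left of both $p$ and $q$ at the same time.*

*Proof.* A token other than $p$ and $q$ that meets a common left partner is left of both at that time. So the common left partners and the tokens in question form a hole. ∎

Lemma 4.3 does not apply to the whole solution, since $u$ may be much smaller than $n^2$. We therefore split the tokens into blocks. Some tokens are relevant to many blocks, and we must avoid counting their swaps once for each block. To this end, we also restrict each block to a time interval. This yields our second main result.

**Theorem 4.5.** *There is an absolute constant $\gamma$ such that every algorithm graph $A$ on $n$ tokens satisfies*
$$\mathrm{MS}(P_n,A)\ge\binom n2-\gamma\,n\,\eta(A).$$

*Proof.* Set $\varepsilon=1/(2304\cdot2000^5)$ and $R=\lceil2/\varepsilon^2\rceil$. Choose a sufficiently large multiple $M$ of $16000$, and then a sufficiently large integer $G$. Let $\gamma=MG$.

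Let $g=\eta(A)$ and fix a solution. It has no hole of size $g$. By (1), it suffices to derive a contradiction from $u-\lambda>\gamma ng$. This assumption gives $\lambda<u$ and, since $u\le n^2/2$, also $n\ge MGg$.

**Step 1: Notation.** Name the tokens $1,\dots,n$ by their initial positions. Let $\kappa(v,w)$ be the number of swaps of $v$ with $w$, and let $\beta(v)=\sum_{w\ne v}|\kappa(v,w)-1|$. Then
$$\sum_v\beta(v)=2(u+\lambda)\le4u.\tag{3}$$
If $\kappa(v,w)=1$, let $\theta(v,w)$ be the index of their swap. For $p<z<q$ with $\kappa(p,z)=\kappa(z,q)=1$, we have
$$z\text{ is left of both }p\text{ and }q\text{ at time }t\iff\theta(p,z)\le t<\theta(z,q).\tag{4}$$

Let $\rho(x)$ be the final position of $x$, counted from the right. Of the $\rho(x)-1$ tokens that end right of $x$, at most $x-1$ start left of $x$. The others are swapped with $x$ an even number of times. Hence $\rho(x)-x\le\beta(x)$. By (3), at most $4u$ pairs $(x,y)$ satisfy $x<y\le\rho(x)$.

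Call an unswapped pair $(x,y)$ *covered* if $y\le\rho(x)$. Reversing time and reflecting the path exchanges the two numbers $v$ and $\rho(v)$ of every token, and it exchanges left and right. Afterwards, the same pair is covered exactly if $\rho(x)\le y$. We may therefore assume that at least $u/2$ pairs are covered.

**Step 2: Blocks.** We partition the tokens into intervals $B_1,B_2,\dots$. Let $s_i$ be the first token not in an earlier block. Let $k_i$ be the least integer $k\ge Gg$ such that at most $k$ tokens $x<s_i$ satisfy $\rho(x)\ge s_i+Mk$. Set
$$m_i=Mk_i,\qquad B_i=\{y\le n: s_i\le y<s_i+m_i\},\qquad X_i=\{x<s_i:\rho(x)\ge s_i+m_i\}.$$
Thus $|X_i|\le k_i$.

If $k_i>Gg$, then at least $k_i$ tokens $x<s_i$ satisfy $\rho(x)\ge s_i+M(k_i-1)$, by minimality. They give at least $k_im_i/2$ pairs with $x<y\le\rho(x)$ and $y\in B_i$. So these blocks contribute at most $8u$ to $\sum_ik_im_i$. The blocks with $k_i=Gg$ contribute at most $Gg(n+MGg)\le2Ggn\le u$. Therefore,
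$$\sum_ik_im_i\le9u.\tag{5}$$

We will use the following observation twice.

> $(*)$ Suppose that, for some of the blocks $i$, we restrict the solution to at most $2m_i$ tokens and to a time interval, and select a set $F_i$ of unswapped pairs of these tokens. Suppose that $\sum_i|F_i|\ge\varepsilon u/16$, and that each repeated swap of the solution occurs in at most $R+2$ restrictions. Then some restriction has a hole of size $g$ between left and right members of its pairs $F_i$.

To see this, let $S_i$ be the number of swaps in restriction $i$. At most $2m_i^2$ of them are not repeated swaps of the solution. By (5),
$$\sum_i(4m_i^2+S_i)\le 6\sum_im_i^2+(R+2)\lambda\le(54M+R+2)u.$$
Hence, some $i$ satisfies $|F_i|\ge\delta(4m_i^2+S_i)$ with $\delta=\varepsilon/(16(54M+R+2))$. Lemma 4.3 gives a hole of size at least $\lfloor2c\sqrt\delta\,m_i\rfloor$. This is at least $g$, because $m_i\ge Gg$ and $G$ is chosen after $M$.

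**Step 3: Rich blocks.** Let $(x,y)$ be covered with $y\in B_i$. If $x\notin X_i$, then both tokens lie in $V_i=B_i\cup\rho^{-1}(B_i)$. We have $|V_i|\le2m_i$, and each token lies in at most two sets $V_i$. If there were $u/4$ such pairs, then $(*)$, applied to the sets $V_i$ and the full time interval, would give a hole of size $g$ in the solution. So at least $u/4$ unswapped pairs lie in $\bigcup_iX_i\times B_i$.

Call $y\in B_i$ *light* if $\beta(y)\le32k_i$. Any other token $y\in B_i$ is the right member of at most $k_i<\beta(y)/32$ of these pairs. By (3), at least $u/8$ of the pairs have a light right member. Call block $i$ *rich* if $X_i\times B_i$ contains at least $k_im_i/144$ of them. By (5), the other blocks contain at most $u/16$ of them, and so
$$\sum_{i\text{ rich}}k_im_i\ge u/16.\tag{6}$$

**Step 4: A time interval for each rich block.** Fix a rich block and omit its index. We find light tokens $y^-,y^+\in B$, times $a,b$, and sets $X^\circ\subseteq X$ and $Y\subseteq B$ with the following properties.

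1. All tokens of $X^\circ$ are left partners of $y^-$ and $y^+$, and $X^\circ\times Y$ contains at least $4\varepsilon km$ unswapped pairs.
2. Tokens of $X^\circ$ meet tokens of $Y$ only at times strictly between $a$ and $b$.
3. At least $\varepsilon m$ tokens $z\in B$ satisfy $z>y^+$, $\kappa(y^+,z)=1$ and $\theta(y^+,z)>b$.
4. At least $\varepsilon m$ tokens $z\in B$ satisfy $z<y^-$, $\kappa(z,y^-)=1$ and $\theta(z,y^-)<a$.

Since the block is rich, at least $k/288$ tokens $x\in X$ have at least $m/288$ light partners in $B$. Let $w=m/2000$. For each such $x$, choose five sets $Z_1(x),\dots,Z_5(x)$ of $w$ light partners in $B$, with all tokens of $Z_j(x)$ smaller than all tokens of $Z_{j+1}(x)$. Pick $x$ uniformly at random, and then pick each $y_j\in Z_j(x)$ uniformly and independently. We exclude four kinds of events.

- *Some $j$ has $\kappa(y_j,y_{j+1})\neq1$.* Since $y_j$ is light, this has probability at most $4\cdot32k/w=\mathcal O(1/M)$.
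- *For some $j\in\{2,4\}$, the tokens $y_{j-1},y_{j+1}$ have fewer than $g$ common left partners.* For each $j$, this holds for at most $gm^2$ of the at least $kw^2/288$ equally likely triples $(x,y_{j-1},y_{j+1})$. The probability is $\mathcal O(1/G)$.
- *For some $j\in\{2,4\}$, they have at least $g$ common left partners, but $y_j$ is never left of both.* By Lemma 4.4, this has probability at most $2g/w=\mathcal O(1/G)$.
- *The swap of $y_4,y_5$ is late, or the swap of $y_1,y_2$ is early.* Here, late means that $y_5$ has one of the $w/8$ largest values $\theta(y_4,z)$ among the tokens $z\in B$ with $z>y_4$ and $\kappa(y_4,z)=1$. Early means that $y_1$ has one of the $w/8$ smallest values $\theta(z,y_2)$ among the tokens $z\in B$ with $z<y_2$ and $\kappa(z,y_2)=1$. The probability is at most $1/4$.

For large $M$ and $G$, at least half of the tuples remain, that is, at least $kw^5/576$. Thus, some choice of $(y_1,y_2,y_4,y_5)$ is completed to a remaining tuple by at least $kw^5/(576m^4)=4\varepsilon km$ pairs $(x,y_3)$. Let $X^\circ$ and $Y$ consist of the left and right members of these pairs, and set
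$$y^-=y_2,\qquad y^+=y_4,\qquad a=\theta(y_1,y_2),\qquad b=\theta(y_4,y_5).$$
Properties 1, 3 and 4 hold by construction, since $w/8\ge\varepsilon m$.

For property 2, suppose that $y\in Y$ meets a token of $X^\circ$ at time $t$. Then $y$ is left of $y_2$ and $y_4$ at that time. Moreover, $y_2$ is left of $y_1$ and $y$ at some time, and $y_4$ is left of $y$ and $y_5$ at some time. Three applications of (4) give
$$a<\theta(y_2,y)\le t<\theta(y,y_4)<b.$$
Both $X^\circ$ and $Y$ have at least $4\varepsilon k\ge g$ tokens. So such a meeting exists, and $a<b$.

Finally, we trim $X^\circ$. Let $E^-$ consist of its $\lceil\varepsilon k\rceil$ smallest tokens, and let $E^+$ consist of its $\lceil\varepsilon k\rceil$ tokens with the largest values of $\rho$. Let $X'=X^\circ\setminus(E^-\cup E^+)$, and let $F$ be the set of unswapped pairs in $X'\times Y$. Since $\varepsilon k\ge2$ for large $G$, we have $|F|\ge\varepsilon km$.

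**Step 5: Few intervals overlap.** Fix a token $x$ and a time $t$. We claim that fewer than $R$ rich blocks satisfy $x\in X_i'$ and $a_i\le t\le b_i$.

Let $i<j$ be two such blocks. The tokens of $E_j^-$ are smaller than $x$, and the tokens of $E_i^+$ have a larger value of $\rho$ than $x$. Hence $E_j^-\subseteq X_i$ and $E_i^+\subseteq X_j$. In particular,
$$\varepsilon k_j\le k_i\qquad\text{and}\qquad\varepsilon k_i\le k_j.$$

We show that $|X_i^\circ\cap X_j^\circ|<g$. Otherwise, Lemma 4.4 applies to $p=y_i^+$ and $q=y_j^-$. Consider the at least $\varepsilon Mk_i$ tokens $z$ from property 3 of block $i$. They all satisfy $p<z<q$. At most $\beta(q)\le32k_i/\varepsilon$ of them have $\kappa(z,q)\ne1$, and fewer than $g\le k_i$ are never left of both $p$ and $q$. For large $M$, some token $z$ remains. By (4),
$$t\le b_i<\theta(p,z)<\theta(z,q).$$
So the order at time $t$ is $p,z,q$. In the same way, property 4 of block $j$ gives a token $z'$ with $p<z'<q$ and
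$$\theta(p,z')<\theta(z',q)<a_j\le t.$$
So the order at time $t$ is $q,z',p$, which is a contradiction.

Now suppose that there are $R$ such blocks, and let $j$ be the last of them. Their sets $E_i^+$ all lie in $X_j$. Each has at least $\varepsilon^2k_j$ tokens, and any two share fewer than $g$. For $G\ge R^2$, we obtain
$$k_j\ge|X_j|\ge R\varepsilon^2k_j-\tfrac12R^2g\ge\tfrac32k_j.$$
This proves the claim.

**Step 6: The contradiction.** For each rich block, restrict the solution to the tokens $X_i'\cup Y_i$ and the times $a_i,\dots,b_i$. The sets $Y_i$ are disjoint, so a given swap involves a token of $Y_i$ for at most two blocks. By Step 5, it occurs inside $X_i'$ in fewer than $R$ restrictions. Furthermore, $\sum_i|F_i|\ge\varepsilon u/16$ by (6).

By $(*)$, some restriction has a hole of size $g$ between a subset of $X_i'$ and a subset of $Y_i$. These sets do not meet in the solution during $[a_i,b_i]$. By property 2, they do not meet at any other time. So the solution has a hole of size $g$, which is a contradiction. ∎

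Theorem 4.5 is tight up to the value of $\gamma$. For $\eta(A)=1$, this follows from Theorem 3.2. For $1\le h\le n/2$, delete the edges of $\lfloor n/(2h)\rfloor$ disjoint copies of $K_{h,h}$ from $K_n$. The resulting graph has $\eta(A)=h+1$, and Lemma 4.1 saves at least $nh/4$ swaps.

Since a single largest hole saves $(\eta(A)-1)^2$ swaps, we also obtain a characterization of the circuits for which the swap network is asymptotically optimal.

**Corollary 4.6.** *A family of algorithm graphs $A_n$ on $n$ tokens satisfies $\mathrm{MS}(P_n,A_n)=(1-o(1))\binom n2$ if and only if $\eta(A_n)=o(n)$.*

### 4.3 Random Algorithm Graphs

**Theorem 4.7.** *Let $2\le d\le n/200$, and let $A$ be uniformly random among the graphs with $n$ tokens and $dn/2$ connections. With probability tending to one as $n\to\infty$,*
$$\mathrm{MS}(P_n,A)=\binom n2-\Theta\Big(\frac{n^2\log d}{d}\Big),$$
*where the implied constants are absolute. The same estimate holds for the maximum over all such graphs.*

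*Proof.* Lemma 4.2 gives the upper bound for every such graph. Let $g=\lceil5n\ln d/d\rceil$, so that $en/g\le d$. Two given disjoint $g$-sets form a hole with probability at most $\big(1-g^2/\binom n2\big)^{dn/2}\le e^{-g^2d/n}$. Hence, a hole of size $g$ exists with probability at most
$$(en/g)^{2g}e^{-g^2d/n}\le d^{-3g}=o(1).$$
The lower bound now follows from Theorem 4.5. ∎

## 5 Conclusion

We determined the exact number of swaps for the complete algorithm graph on a line. For arbitrary algorithm graphs, we bounded the possible saving by $\mathcal O(n\,\eta(A))$, which gives the correct order for random graphs. Our value of $\gamma$ is very large. Unlike Theorem 3.2, the general bound therefore says nothing about circuits of current size.

The following questions remain open:

- Does Theorem 4.5 hold with a small explicit constant?
- Is the path the worst connected hardware graph, that is, does $\mathrm{MS}(H,K_n)\le\binom{n-1}2$ hold for every connected $H$?
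- What is the leading constant of $\mathrm{MS}(H,K_n)$ for grids and heavy-hex graphs?

## A Proof of Lemma 4.3

Two curves *touch* if they have exactly one common point and do not cross there. We use the following result.

**Theorem A.1** (Pach, Rubin and Tardos [9, Corollary 4]). *Consider the graphs of $r$ continuous functions $\mathbb R\to\mathbb R$, such that no three pass through one point and any two share finitely many points. If $T=tr$ pairs touch and $t$ exceeds an absolute constant, then there are $\Omega\big(T\sqrt{\log t/\log\log t}\big)$ crossing points.*

A sequence gives such a family. Draw the position of each token as a function of time, with one crossing per swap. For each unswapped pair that meets, bend the two curves so that they touch once while they are adjacent.

*Proof of Lemma 4.3.* By Theorem A.1, there is an $r=r(\delta)\ge3$ with the following property: if a sequence on $r$ tokens has $T\ge\delta r(r-1)/8$ unswapped pairs that meet, then it has more than $8T/\delta$ swaps.

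We may assume that $m$ is large in terms of $\delta$, since otherwise $\lfloor c\sqrt{|F|}\rfloor=0$ for small $c$. Let $s=\lfloor m/(4r)\rfloor\ge m/(8r)$. Call a pair of $F$ *near* if, at some time, at most $2s$ tokens lie between its members. Otherwise, call it *far*.

**Many pairs are far.** Suppose that at least $|F|/2$ pairs are near. Restrict the sequence to $r$ tokens chosen uniformly at random. Let $S'$ be its number of swaps, and let $T$ be its number of unswapped pairs that meet.

A given pair is chosen with probability $p=r(r-1)/(m(m-1))$. For a near pair, fix a time at which at most $2s$ tokens lie between its members. Given that the pair is chosen, none of these tokens is chosen with probability at least $1-2sr/m\ge1/2$. Thus $\mathbb E[T]\ge p|F|/4$. Since $\mathbb E[S']=pS\le p|F|/\delta$, we obtain
$$\mathbb E[T-\delta S'/8]\ge p|F|/8\ge\delta r(r-1)/8.$$
Some restriction therefore has $T\ge\delta r(r-1)/8$ and $S'\le8T/\delta$, contrary to the choice of $r$. Hence, at least $|F|/2$ pairs are far.

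**Separating the far pairs.** Let $N=\lceil512r^2/\delta^3\rceil$. We have $S\le|F|/\delta\le m^2/(2\delta)$. So we can cut the sequence into $N$ consecutive windows with at most $m^2/(\delta N)$ swaps each, where consecutive windows share one order.

Call a token *fast* in a window if it takes part in more than $s$ of its swaps. Each window has at most $16rm/(\delta N)$ fast tokens. The number of pairs whose members are fast in a common window is thus at most
$$\frac N2\Big(\frac{16rm}{\delta N}\Big)^2\le\frac{\delta m^2}4\le\frac{|F|}4.$$
After discarding them, at least $|F|/4$ far pairs remain.

Consider a remaining pair $(x,y)$ and a window. One of the two tokens moves at most $s$ times in this window, and more than $2s$ tokens always lie between them. Hence, more than $s$ positions lie strictly between the largest position of $x$ and the smallest position of $y$ in the window. One of these positions is a multiple of $s$.

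Record such a multiple for each window. There are at most $(8r)^N$ possible records, so a set $F'$ of at least $|F|/(4(8r)^N)$ pairs has the same record. Let $X$ and $Y$ consist of the left and right members of $F'$. At every time, the recorded position lies strictly between $X$ and $Y$. Therefore, $(X,Y)$ is a hole. Since $m\le\sqrt{|F|/\delta}$, both sets have at least
$$\frac{|F'|}m\ge\frac{\sqrt\delta}{4(8r)^N}\sqrt{|F|}$$
tokens. ∎
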